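# PLANAR SUPPORT GRAPHS AND EUCLIDEAN TRAVELLING SALESMAN INSTANCES

Claude

*Autonomous unpublished manuscript*

Several separation algorithms for the *Symmetric Travelling Salesman Problem*, notably Letchford's algorithm for the *domino-parity* (DP) inequalities, require the LP solution to have a planar support graph. The usual justification is that such solutions are often met when the cities are points in the plane. We ask how the two kinds of planarity are really related. Throughout, distances are exact Euclidean distances, and the cities are distinct and not all collinear.

For the subtour relaxation the two notions coincide: a nonempty face of the subtour polytope is the optimal face of some Euclidean instance *if and only if* its support graph is planar. The connection breaks down once comb or DP inequalities are added. There are Euclidean instances on $\mathcal{O}(k^2)$ cities for which every optimal solution of either relaxation has a $K_{k,k}$ minor in its support. Moreover, computing the comb bound or the DP bound of a Euclidean instance to within an additive error of 1 is $\mathcal{NP}$-hard under Turing reductions, when the coordinates are integers written in binary.

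**1. Introduction.** In the *Symmetric Travelling Salesman Problem* (STSP) one is given a complete graph on a set $V$ of $n\ge 3$ *cities*, with edge set $E$ and edge costs $c_e$, and one seeks a cheapest Hamiltonian cycle. Exact algorithms start from the linear program of Dantzig, Fulkerson and Johnson (1954). For disjoint $A,B\subseteq V$, let $E(A:B)$ be the set of edges between $A$ and $B$, and put $\delta(A)=E(A:V\setminus A)$. We write $x(F)$ for $\sum_{e\in F}x_e$ and shorten $x(E(A:B))$ to $x(A:B)$. The program is to minimize $c^Tx$ subject to

$$x(\delta(v))=2\quad(\forall v\in V),\tag{1}$$

$$x(\delta(S))\ge 2\quad(\forall S:\ \emptyset\ne S\subsetneq V),\tag{2}$$

$$x_e\ge 0\quad(\forall e\in E).\tag{3}$$

Its feasible region is the *subtour polytope* SEP($n$). The inequalities (2) are the *subtour elimination constraints* (SECs), and $S$ is *tight* when (2) holds with equality. The *support graph* of $x$ has the edges with $x_e>0$. The support graph of a face is the union of the support graphs of its points.

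We study two strengthenings of this program. A *domino* is a pair $\{A,B\}$ of disjoint nonempty sets with $A\cup B\ne V$. Its *weight* is

$$w(A,B)=x(\delta(A\cup B))+x(A:B)-3.$$

This is half the total slack of (2) on $A$, $B$ and $A\cup B$. Given an odd number $p$ of dominoes and a set $H\subseteq V$, let $F$ be the symmetric difference of $\delta(H),E(A_1:B_1),\dots,E(A_p:B_p)$. The *domino-parity* (DP) inequality of Letchford (2000) is

$$\sum_{j=1}^p w(A_j,B_j)+x(F)\ge 1.\tag{4}$$

Replacing $B_j$ by $V\setminus(A_j\cup B_j)$ and $H$ by $H\triangle A_j$ leaves (4) unchanged. So a domino is really a partition into three parts, and it does no harm to allow $H=\emptyset$ or $H=V$. Suppose that the sets $A_j\cup B_j$ are pairwise disjoint, with $A_j\subseteq H$ and $B_j\cap H=\emptyset$. Then (4) is a *comb* inequality (Grötschel and Padberg 1979) with *handle* $H$ and *teeth* $A_j\cup B_j$, or a sum of two SECs if $p=1$.

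Adding all comb inequalities, or all DP inequalities, to (1)–(3) gives polytopes

$$\mathrm{SEP}(n)\supseteq\mathrm{CP}(n)\supseteq\mathrm{DP}(n).$$

The minima of $c^Tx$ over these three polytopes are the *subtour bound*, the *comb bound* and the *DP bound*.

Planarity of the support graph is a great help in separation. Fleischer and Tardos (1999) used it to find a violated comb inequality whenever a maximally violated one exists. Letchford (2000) separated the DP inequalities in $\mathcal{O}(n^3)$ time at points of SEP($n$) with planar support. He deduced that the DP bound of the *Graphical* TSP on a planar graph can be computed in polynomial time. Further planar algorithms were given by Letchford and Pearson (2008) and Cook et al. (2010). For general support graphs, Finet and Drouin-Touchette (2026) have shown that comb separation is $\mathcal{NP}$-hard, and hence that the comb bound is hard to compute for arbitrary costs. They make no such claim for the DP inequalities.

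The case for the planarity assumption has been empirical. Letchford reports, citing a private communication of Jünger, that planar supports are common when the cities are points in the plane. Nonplanar supports do appear in practice, however, and implementations deal with them heuristically (Boyd et al. 2007, Cook et al. 2007). This suggests a question which seems not to have been examined: *to what extent does a planar instance have planar LP solutions?*

By a *Euclidean instance* we mean $n$ distinct points in the plane, not all on one line, with $c$ given by their unrounded distances. We prove that the optimal faces of SEP($n$) for Euclidean instances are exactly the nonempty faces with planar support (Theorems 1 and 2). One direction is a fractional form of Flood's (1956) observation that optimal tours do not cross themselves. Its proof is short and may be known to specialists, though we have not found it in print. The converse uses circle packings.

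One might then hope that the optimum stays planar when the DP inequalities are added, and that the DP bound of a Euclidean instance is as tractable as that of a planar graph. We show that comb inequalities already force arbitrarily large complete bipartite minors, which persist in DP($n$) (Theorem 3). We also show that both the comb bound and the DP bound are $\mathcal{NP}$-hard to compute for Euclidean instances (Theorem 4). The reduction is a Turing reduction, and it uses coordinates with polynomially many bits.

The subtour polytope is treated in §2. In §3 we introduce a family of fractional solutions for which the violated DP inequalities can be described exactly. In §4 these solutions are placed in the plane, and the two negative results are proved. Some open questions are collected in §5.

**2. Optimal faces of the subtour polytope.** We begin by showing that a point of SEP($n$) admits a 2-exchange on any two disjoint edges of its support. The proof is the uncrossing argument familiar from splitting-off theorems (Lovász 1979).

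LEMMA 1. *Let $x\in SEP(n)$, and let $ab$ and $uv$ be support edges with four distinct ends. Decrease $x_{ab}$ and $x_{uv}$ by $\varepsilon$, and increase either $x_{au}$ and $x_{bv}$, or $x_{av}$ and $x_{bu}$, by $\varepsilon$. For small $\varepsilon>0$, at least one of the two results lies in SEP($n$).*

PROOF. Both exchanges preserve (1) and (3). The first lowers only the cuts that separate $\{a,u\}$ from $\{b,v\}$, and the second only those that separate $\{a,v\}$ from $\{b,u\}$. If both fail, there are tight sets $S$ and $T$ which meet $\{a,b,u,v\}$ in $\{a,u\}$ and $\{a,v\}$ respectively. Since $a\in S\cap T$ and $b\notin S\cup T$,

$$4=x(\delta(S\cap T))+x(\delta(S\cup T))+2x(S\setminus T:T\setminus S)\ge 4+2x_{uv},$$

which is impossible. ∎

THEOREM 1. *For a Euclidean instance, the support graph of the optimal face of SEP($n$), drawn with straight edges, is a plane graph.*

PROOF. Take $x$ in the relative interior of the optimal face, so that $x$ and the face have the same support graph.

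Suppose that support edges $ab$ and $uv$ with four distinct ends meet at a point $o$. We claim that the four ends are collinear. By the triangle inequality through $o$, we have $c_{au}+c_{bv}\le c_{ab}+c_{uv}$. Equality requires $o$ to lie on all four segments $ab$, $bv$, $vu$, $ua$. As $o$ coincides with at most one of the four cities, this forces them onto a line. The same holds for the other exchange, so the claim follows from Lemma 1.

It now suffices to show that no city $u$ lies in the interior of a support edge $ab$. Suppose that one does, and let $\ell$ be the line through $a$ and $b$. Take the union of the interiors of all support edges on $\ell$, and let $(s,t)$ be its component containing $u$. Then $s$ and $t$ are cities. Let $S$ be the set of cities in $(s,t)$, and put $R=V\setminus(S\cup\{s,t\})$. The set $R$ is nonempty because some city is off $\ell$.

By the claim, every neighbour of a city in $S$ lies on $\ell$, and hence in $[s,t]$. Therefore $x(\delta(S))+x(\delta(R))=4-2x_{st}$, so $x_{st}=0$ and $S$ is tight. The SECs for $S\cup\{s\}$ and $S\cup\{t\}$ then give $x(S:s)=x(S:t)=1$, and so $x(R:s)=x(R:t)=1$.

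Form $x'$ by replacing the part of $x$ inside $S\cup\{s,t\}$ with the path that visits these cities in order along $\ell$. Then $x'$ satisfies (1) and (3). To check (2), take a nonempty set $W$ with $t\notin W$. If $s\in W$, the path contributes at least 1 to the cut, and the edges meeting $R$ contribute $x(\delta(W\setminus S))-1\ge1$. If $s\notin W$ and $W$ meets $S$, the path contributes at least 2. If $W\subseteq R$, the cut is unchanged.

The path costs $c_{st}$. For a point of $(s,t)$ that is not a city, define its *load* as the total value of the replaced edges passing over it. The SEC for the cities of $S\cup\{s\}$ on the same side as $s$ shows that every load is at least 1. The loads immediately on either side of $u$ sum to at least $2+2x_{ab}$. Hence the replaced part costs more than $c_{st}$, contradicting optimality. ∎

Thus the planar DP algorithm always applies to an optimal subtour solution of a Euclidean instance. Since the theorem covers the whole optimal face, slightly more is true.

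COROLLARY. *Given a rational point $x^*$ in the relative interior of the optimal face of SEP($n$) for a Euclidean instance, one can decide in polynomial time whether the DP bound exceeds the subtour bound.*

PROOF. We must decide whether the face meets DP($n$). The face is determined by the zero entries of $x^*$ and by its tight sets. The latter are minimum cuts and can be listed in polynomial time (Dinits et al. 1976). Every point of the face has planar support, so Letchford's algorithm separates the DP inequalities there. The ellipsoid method (Grötschel et al. 1988) completes the proof. ∎

For the converse of Theorem 1 we need two known results. The first is the theorem of Koebe (1936): every simple planar graph is the *contact graph* of a family of discs with disjoint interiors, meaning that two discs touch exactly when the corresponding vertices are adjacent. The second is the following.

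LEMMA 2 (Connelly et al. 2019, Lemma 2.10). *Let a graph be drawn in the plane with straight edges and no crossings, and let $d_{uv}$ be the unit vector from $u$ towards $v$. For any numbers $\gamma_{uv}$ on its edges, there are vectors $q_v\in\mathbb{R}^2$ and numbers $\sigma_v$ such that*

$$d_{uv}^T(q_v-q_u)-\sigma_u-\sigma_v=\gamma_{uv}\quad\text{for every edge }uv.\tag{5}$$

Connelly et al. state this in the dual form: no nonzero $\omega$ on the edges satisfies $\sum_v\omega_{uv}d_{uv}=0$ and $\sum_v\omega_{uv}=0$ at every $u$. (Their $\omega$ is ours divided by the edge lengths.)

THEOREM 2. *A nonempty face of SEP($n$) is the optimal face for some Euclidean instance on $n$ cities if and only if its support graph is planar.*

PROOF. Necessity is Theorem 1. Let $\Phi$ be a face with planar support graph $G$, and let $\Psi\supseteq\Phi$ be the face of all points supported in $G$. Choose numbers $\gamma$ on the edges of $G$ such that $\Phi$ is the set of minimizers of $\gamma^Tx$ over $\Psi$.

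Take discs with contact graph $G$, centres $o_v$ and radii $r_v$. The centres are not collinear, since $G$ contains a cycle. Put

$$g_{uv}=\|o_u-o_v\|-r_u-r_v.$$

This is zero on the edges of $G$ and positive on all other pairs, so $\Psi$ is the set of minimizers of $g^Tx$ over SEP($n$).

The derivative of the map from $(o,r)$ to the values of $g$ on the edges of $G$ is the left-hand side of (5). It is surjective by Lemma 2. By the implicit function theorem, for small $\varepsilon>0$ there is a pair $(o^\varepsilon,r^\varepsilon)$, tending to $(o,r)$ as $\varepsilon\to0$, whose vector $g^\varepsilon$ equals $\varepsilon\gamma$ on the edges of $G$.

Place the cities at the points $o_v^\varepsilon$. By (1), the cost of $x$ is $(g^\varepsilon)^Tx+2\sum_v r_v^\varepsilon$. Since $g^\varepsilon\to g$, no vertex outside $\Psi$ is optimal when $\varepsilon$ is small. On $\Psi$ the cost is a constant plus $\varepsilon\gamma^Tx$. Hence the optimal face is $\Phi$. ∎

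A unique optimum survives small perturbations. So every vertex of SEP($n$) with planar support is the unique optimum for some instance with integer coordinates.

**3. Fractional solutions on a grid.** In this section we define a family of points of SEP($n$) and determine which of them violate a DP inequality. No distances are involved.

Let $N\ge 11$ be odd, and take the grid graph on $\{0,\dots,N\}^2$. Along each of its four sides give the edges the values $1,\frac12,1,\dots,\frac12,1$. Give every other edge the value $\frac12$. Partition the grid points into *clusters* of three types:

- the four $2\times2$ *corner blocks*;
- the *side pairs*, which are the remaining pairs joined by an edge of value 1;
- the remaining single points, which we call *sites*.

Shrinking each cluster to a node gives a simple 4-regular plane graph $\Gamma$, in which every edge has value $\frac12$. Its *regions* are the outer region and the unit squares other than the four corner squares. The edges at a node are written $e_1,\dots,e_4$ in cyclic order.

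LEMMA 3. *Every cut of $\Gamma$ has at least 6 edges, except for the 4-edge cuts around single nodes.*

PROOF. Every cut has even size and is a disjoint union of cycles of the dual. A dual cycle avoiding the outer region is a cycle of the square lattice. It has length at least 4, with equality only if it surrounds one site. A dual cycle through the outer region joins two squares that have a boundary edge of value $\frac12$. Two such squares are never adjacent. They are two steps apart only if they are consecutive along the boundary, and then the 4-cycle surrounds a side pair or a corner block. ∎

Each point of a corner block or side pair is a city. Each site is replaced by one, two or four cities, which form its cluster. To describe how, put

$$h_1=(1,1,-1,-1),\qquad h_2=(1,-1,-1,1),\qquad h_3=(1,-1,1,-1).$$

- A *plain* site is a single city.
- A *box* has four cities $b_1,\dots,b_4$, with $e_i$ attached to $b_i$. They form a 4-cycle whose values are alternately 1 and $\frac12$. There are two possible *orientations* of these values.
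- A *twin* has two cities $v^+,v^-$, joined by an edge of value 1. A part of $e_i$ of value $\frac14\pm\frac12z_i$ is attached to $v^\pm$, where

$$z=\tfrac12(t_1h_1+t_2h_2+t_3h_3),\qquad |t_1|+|t_2|+|t_3|\le1.\tag{6}$$

The vectors (6) are exactly those with $\sum z_i=0$ and all $|z_i|\le\frac12$. They therefore describe every way of sharing the four edges that respects (1) and (3). A twin is *sharp* if each $e_i$ goes wholly to one of its cities, and *blurred* otherwise.

DEFINITION. A *layout* declares each site to be plain, a box or a twin, all sites adjacent to the boundary of the grid being plain. A *grid solution* is the vector $x$ obtained from a layout by choosing the orientations and the parameters $t$, with no two blurred twins adjacent in $\Gamma$.

The last condition ensures that each edge of $\Gamma$ is attached to a single city at one end at least, so $x$ is well defined. It satisfies (1) and (3).

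Each cluster can be built from single cities by repeatedly merging two tight sets $A,B$ with $x(A:B)=1$. We fix the merges as follows and call the pairs $\{A,B\}$ the *elementary dominoes*. They all have weight 0.

- In a twin or side pair, merge the two cities.
- In a box, merge the ends of each edge of value 1, and then merge the two pairs.
- In a corner block, merge the corner point with one neighbour, then add the other neighbour, and then the fourth point.

LEMMA 4. *A grid solution lies in SEP($n$). If it violates a DP inequality, then it violates one whose dominoes are distinct and elementary, with at most one exception. The exception consists of two adjacent clusters and has weight $\frac12$.*

PROOF. The first statement is the usual shrinking argument (see Padberg and Rinaldi 1990). Take a nonempty proper set $S$ and go through the merges in order. If $A\subseteq S$ and $B\cap S=\emptyset$, then $x(\delta(S\cup B))\le x(\delta(S))$. So either $S=V\setminus B$, which is tight, or we may replace $S$ by $S\cup B$. In the end $S$ is a union of clusters, and Lemma 3 applies.

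Now take a violated inequality (4). Suppose that the three parts of its $j$th domino split some cluster. The first merge whose result is split gives an elementary domino $\{A,B\}$ with $A$ and $B$ inside different parts. We may assume that $A\subseteq A_j$ and $B\subseteq B_j$. Replace $\{A_j,B_j\}$ by $\{A,B\}$, keeping $H$. This raises $x(F)$ by at most $x(A_j:B_j)-1\le w(A_j,B_j)$, so the inequality is still violated. Equal dominoes can be deleted in pairs.

If a domino splits no cluster, its weight is $m/4-3$, where $m$ is the total size of its three cuts in $\Gamma$. By Lemma 3, this is less than 1 only if two of the parts are adjacent single clusters. The weight is then $\frac12$, so a violated inequality contains at most one such domino. ∎

We next divide the left-hand side of (4) among the clusters.

DEFINITION. A *pattern* at a cluster is a vector $\eta\in\{\pm1\}^4$, indexed by $e_1,\dots,e_4$. It is *regular* if it has an even number of minus signs. A *fitting* of $\eta$ consists of a sign for each city of the cluster and a choice of some of its elementary dominoes. The *parity* of the fitting is that of the number of chosen dominoes. Its *charge* is the total value of

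- the edges inside the cluster which either have ends of opposite signs or lie in $E(A:B)$ for a chosen domino $\{A,B\}$, but not both; and
- the parts of each $e_i$ that are attached to cities whose sign is not $\eta_i$.

Colour the regions of $\Gamma$ black and white, so that adjacent regions differ. Through each node draw a *black link* joining its two black regions and a *white link* joining its two white regions. The links play the part of Letchford's domino paths. A regular pattern *uses* a link if its sign changes at the two angles through which the link leaves the node. Thus the constant patterns use no link, $\pm h_1$ uses one, $\pm h_2$ uses the other, and $\pm h_3$ uses both.

At a box, the link that separates the two edges of value 1 from each other is called *odd*, and the other link is called *even*.

LEMMA 5. *Every fitting of an irregular pattern has charge at least $\frac12$. The fittings of regular patterns with charge less than 1 are as follows.*

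(a) *A constant pattern has such fittings. They have charge 0 and even parity. At a plain site, no other pattern has one.*

(b) *At a twin, $\pm h_k$ has one if and only if $t_k\neq0$. It has charge $1-|t_k|$ and odd parity.*

(c) *At a box, every regular pattern has exactly one. It has charge 0, and its parity is odd exactly when the odd link is used.*

(d) *At a side pair, only the link to the outer region can be used. At a corner block, only the link joining the two squares adjacent to the corner square can be used.*

PROOF. At a twin, a charge below 1 requires the domino to be chosen exactly when the two signs differ. If the signs agree, the charge is half the number of entries of $\eta$ with the other sign. If they differ, the charge is $1\mp\frac12\eta^Tz$, according to the sign of $v^+$. Here $\frac12\eta^Tz$ is 0 for a constant pattern, $\pm t_k$ for $\pm h_k$, and $\pm z_i$ for some $i$ when $\eta$ is irregular. This settles twins, and also side pairs, which have the same form as sharp twins.

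In the other clusters, each city meets an even number of edges of value $\frac12$, and each elementary set $E(A:B)$ contains an even number of them. Hence twice the charge is an integer with the same parity as the number of minus signs in $\eta$. So irregular patterns have charge at least $\frac12$, and it remains only to list the fittings of charge 0. This is immediate for a plain site.

Consider a box whose edges of value 1 are $b_1b_2$ and $b_3b_4$. The city $b_i$ must have sign $\eta_i$. The three dominoes must be chosen exactly when $\eta_1\ne\eta_2$, $\eta_3\ne\eta_4$ and $\eta_2\ne\eta_3$, respectively. For a regular pattern this does give charge 0. The first two conditions are then equivalent, and the third says that the odd link is used.

In a corner block, the two edges of value $\frac12$ lie in the same set $E(A:B)$, so the two neighbours of the corner point must have equal signs. The first two dominoes are then both chosen or both omitted. The third is chosen exactly when the fourth point has the other sign, that is, when the stated link is used. ∎

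DEFINITION. A set $L$ of links is *admissible* if every region meets an even number of its links and, at each node, the links in $L$ are those used by a pattern that has a fitting listed in Lemma 5. The *charge* and *parity* of $L$ are the sums of the charges and parities of these fittings.

Each link in (d) ends in a square that meets no other usable link, because the neighbouring sites are plain. So an admissible set contains links of twins and boxes only.

LEMMA 6. *A grid solution violates a DP inequality if and only if there is an admissible set $L$ of odd parity and charge less than 1. If there is such a set which contains at most one link of each box, then a comb inequality is violated.*

PROOF. Suppose that $L$ is given. Its links form closed curves. We can therefore give signs to the pieces into which they cut the plane, so that the sign changes across each link. This gives a sign to each edge of $\Gamma$, and the resulting patterns use exactly the links of $L$. Take the corresponding fittings, choosing no domino where the pattern is constant, and let $H$ be the set of positive cities. Every support edge in $F$ is charged at one of its ends at least, so (4) is violated. If no box has both links in $L$, the chosen dominoes are disjoint, and each has one half in $H$ and the other half outside. The inequality is then a comb inequality.

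Conversely, take a violated inequality as in Lemma 4, and give the cities signs according to $H$. For each edge of $\Gamma$, fix an end at which it is attached to a single city. Enter the sign of that city in the patterns at both ends. If there is an exceptional domino, reverse the entry at the second end of the edge joining its two clusters.

We now have a pattern and a fitting at each cluster, and the charges sum to exactly $x(F)$. The number of irregular patterns is odd if there is an exceptional domino, and even otherwise. The exceptional domino and each irregular pattern contribute at least $\frac12$ to the left-hand side of (4), so neither can occur. The signs change an even number of times around each region. Hence the links used form the required set $L$. ∎

**4. Application to the comb and DP bounds.** We first turn a layout into a packing of discs with rational centres and radii.

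Give the grid point $(i,j)$ the disc of radius $\frac{13}{2}$ centred at $(13i,12j)$ if $j$ is even, and at $(13i+5,12j)$ if $j$ is odd. The contact graph of these discs is the grid. At each site, the directions of the four contacts are, up to a common change of sign,

$$d_1=(1,0),\quad d_2=\left(\tfrac5{13},\tfrac{12}{13}\right),\quad d_3=(-1,0),\quad d_4=\left(\tfrac5{13},-\tfrac{12}{13}\right).$$

We number $e_1,\dots,e_4$ accordingly.

At a box, replace the disc by four discs that touch it from inside at its four contact points. Their radii are $\rho_i$ times its radius, where $\rho=(\frac8{21},\frac13,\frac{18}{31},\frac13)$. Put $k_i=\rho_i/(1-\rho_i)$, so that $k=(\frac8{13},\frac12,\frac{18}{13},\frac12)$. In units of the old radius, the squared distance between the centres of discs $i$ and $j$ exceeds $(\rho_i+\rho_j)^2$ by

$$(1-\rho_i)(1-\rho_j)\left(\|d_i-d_j\|^2-4k_ik_j\right).$$

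This is zero for consecutive discs and positive for opposite ones, so the four discs touch in a 4-cycle.

Every city now has its own disc, except that the two cities of a twin share one. Let $\bar G$ be the contact graph of the discs.

DEFINITION. Let $P$ be a polytope with $\mathrm{DP}(n)\subseteq P\subseteq\mathrm{CP}(n)$. Let $\Psi$ be the face of $P$ on which each edge $v^+v^-$ has value 1, and every other edge has value 0 unless the discs of its ends touch. For $x\in\Psi$, let $\bar x$ be the induced vector on the edges of $\bar G$. At a twin $v$, let $z_i$ be the part of $e_i$ at $v^+$ minus the part at $v^-$. The *moment* of $v$ is $\mu_v(x)=\sum_iz_id_i\in\mathbb{R}^2$, where the $d_i$ are the contact directions at $v$. Finally, let $\pi(x)$ consist of $\bar x$ and all the moments.

The next lemma says that Euclidean costs can imitate any linear function of $\pi(x)$. We call $P$ *well described* if it is defined by rational inequalities whose encoding lengths are bounded by a fixed polynomial in $n$. Both CP($n$) and DP($n$) are well described. For DP($n$), note that repeated dominoes are never needed in (4), so we may take $p\le3^n$.

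LEMMA 7. *Let $f(x)=\gamma^T\bar x+\sum_v\xi_v^T\mu_v(x)$ have rational coefficients. There are Euclidean instances with costs $c^\varepsilon$, and numbers $K(\varepsilon)$, depending only on the layout, $f$ and $\varepsilon$, with the following property. If $\Psi\ne\emptyset$ and $\varepsilon>0$ is small enough, every optimal solution over $P$ lies in $\Psi$ and minimizes $f$ over $\Psi$, and the optimal value is*

$$K(\varepsilon)+\varepsilon\min_{x\in\Psi}f(x)+\mathcal{O}(\varepsilon^2).\tag{7}$$

*For rational $\varepsilon$, the coordinates are rational and computable in polynomial time, and $K(\varepsilon)$ can be approximated in time polynomial in the input size and the number of digits required. If $P$ is well described, the threshold for $\varepsilon$ and the constant in* (7) *can be taken to have polynomial encoding length.*

PROOF. First put every city at the centre of its disc. For cities in different discs, let $g_{uv}$ be the distance between the discs. By (1), the cost of $x\in P$ is

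$$2\sum_{\text{discs }D}r_D+\sum_{\text{twins }v}2r_v(1-x_{v^+v^-})+\sum g_{uv}x_{uv}.$$

This is minimized exactly on $\Psi$.

Solve (5) for $\bar G$ and $\gamma$. Move each city $v$ that is not in a twin by $\varepsilon q_v$, and move the cities $v^\pm$ of a twin by $\varepsilon(q_v\mp\xi_v)$. To keep the cities distinct, move each $v^+$ by a further $(\varepsilon^2,0)$. For small $\varepsilon$, all optimal vertices still lie in $\Psi$.

Consider two cities in touching discs $u$ and $v$. Their distance becomes

$$r_u+r_v+\varepsilon\left(\sigma_u+\sigma_v+\gamma_{uv}\pm\xi_u^Td_{uv}\pm\xi_v^Td_{vu}\right)+\mathcal{O}(\varepsilon^2).$$

Here each sign is the superscript of the city concerned, and $\xi=0$ at discs that do not hold a twin. The vector $\bar x$ has degree 2 at every disc. Summing, we find that $x\in\Psi$ costs $K(\varepsilon)+\varepsilon f(x)+\mathcal{O}(\varepsilon^2)$, where

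$$K(\varepsilon)=2\sum_D(r_D+\varepsilon\sigma_D)+\sum_{\text{twins }v}c^\varepsilon_{v^+v^-}.$$

As $\Psi$ has finitely many vertices, the first assertions follow.

The system (5) is rational, so $q$ and $\sigma$ can be found in polynomial time. The radii and the positive values of $g_{uv}$ are bounded below by an absolute constant. If $P$ is well described, its vertices have polynomial encoding length. Hence there is a polynomially bounded $M$ with the following properties. Before the move, each vertex outside $\Psi$ costs at least $2^{-M}$ more than the minimum. Distinct values of $f$ at vertices of $\Psi$ differ by at least $2^{-M}$. For $\varepsilon\le1$, the move changes the cost of any $x\in P$ by at most $2^M\varepsilon$, and the error term above is at most $2^M\varepsilon^2$. This gives the last assertion. ∎

Our first application uses comb inequalities to force a crossing at every twin.

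THEOREM 3. *For every $k$ there is a Euclidean instance with $n=\mathcal{O}(k^2)$ cities such that every optimal solution over CP($n$), and every optimal solution over DP($n$), has a $K_{k,k}$ minor in its support graph.*

PROOF. Take the least odd $N\ge3k+8$, and consider the sites $(i,j)$ with $6\le i,j\le3k+5$. Those with $i\equiv j\equiv1\pmod 3$ are twins, and the others are boxes. All remaining sites are plain.

Let $\varphi(i)=1$ if $i\equiv1,2,3\pmod6$, and $\varphi(i)=0$ otherwise. Label the square with lower left corner $(i,j)$ by $ij+\varphi(i)\varphi(j)\bmod2$. The four labels around the site $(i,j)$ sum to

$$1+(\varphi(i)+\varphi(i-1))(\varphi(j)+\varphi(j-1))\pmod 2,$$

which is odd at every box. Around a twin all four labels are 0. Orient each box so that its odd link is the one that joins different labels. Put $t=0$ at each twin, and call the resulting grid solution $x^*$.

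An admissible set contains only links of boxes, and an even number of its links join different labels. Its parity is therefore even. By Lemma 6, $x^*\in\mathrm{DP}(n)$, and so $x^*\in\Psi$ for both choices of $P$.

Let $f(x)$ be the total weight of the elementary dominoes of the boxes. Up to a constant, this is a linear function of $\bar x$. It is nonnegative on $\Psi$ and zero at $x^*$. Lemma 7 gives a Euclidean instance for which every optimal $x$, over either polytope, lies in $\Psi$ and has $f(x)=0$. Fix such an $x$.

Call an edge of a box *heavy* if its value in $x^*$ is 1, and *light* if that value is $\frac12$. In $x$, each heavy edge has value 1, and the two light edges of a box sum to 1. By (1), the values of $\bar x$ on $e_i$ and $e_{i+1}$ sum to 1 if $b_ib_{i+1}$ is heavy, and are equal if it is light.

Take a twin $v$ and the square between its edges $e_i$ and $e_{i+1}$. The other three corners of this square are boxes, and each has one of its edges on the square. The square is surrounded by a cycle of four links, one through each corner. The link at $v$ joins equal labels, so an even number of the other three are odd. These are the links of the boxes whose edge on the square is heavy. Following $\bar x$ around the square, we conclude that $e_i$ and $e_{i+1}$ have equal values. Thus all four edges at $v$ have value $\frac12$, and $\bar x$ agrees with $\bar x^*$ in and around each adjacent box.

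Now form a comb. Its handle consists of the six box cities on the square and one of the cities $v^\pm$. Its teeth are the twin, each box with a heavy edge on the square, and the two heavy edges of each box with a light edge on the square. The number of teeth is odd, and their dominoes have weight 0. Moreover $x(F)=1\mp(z_i+z_{i+1})$. The two comb inequalities therefore give $z_i+z_{i+1}=0$.

This holds for every $i$, so $z$ is a multiple of $h_3$. Hence one city of the twin receives positive parts of both $e_1$ and $e_3$, and the other receives positive parts of both $e_2$ and $e_4$. In each of the $k$ rows containing twins, the boxes and the first of these cities of each twin induce a connected subgraph of the support. The same is true of each of the $k$ columns, with the second cities. These $2k$ subgraphs are disjoint, and the edges $v^+v^-$ join every row to every column. ∎

For the hardness proof, we need to know how far the moment of a twin determines its parameters.

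DEFINITION. Choose a link of a twin, and let $h_k$, with $k\in\{1,2\}$, be the pattern that uses this link alone. The twin has *strength* $\tau\in(0,1]$ *along* the link if $t_k=\tau$, $t_{3-k}=0$ and $t_3=\tau-1$.

By Lemma 5, using this link alone has charge $1-\tau$. If $\tau<1$, using both links has charge $\tau$. The other link cannot be used alone. A twin of strength 1 is sharp, and its other link cannot be used at all.

LEMMA 8. *Let $x^*$ be a grid solution in which every twin has a strength along one of its links. Let $x\in\Psi$ satisfy $\pi(x)=\pi(x^*)$. Then $x$ is a grid solution with the same layout and orientations, and at each twin its parameters are*

$$t=t^*+\lambda\left(\tfrac5{26},\tfrac5{26},1\right)$$

*for some $\lambda\ge0$. At a twin of strength 1, $\lambda=0$.*

PROOF. Since $\bar x=\bar x^*$, the vector $z$ at each twin has the form (6). Its moment is

$$\pm\left(t_1+t_2-\tfrac5{13}t_3,\ \tfrac{12}{13}(t_1-t_2)\right).$$

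So $t$ has the stated form for some real $\lambda$. Then

$$1\ge|t_1|+|t_2|+|t_3|\ge\tau+\tfrac5{26}(\lambda+|\lambda|)+|\tau-1+\lambda|.$$

This fails if $\lambda<0$, and also if $\tau=1$ and $\lambda>0$. In particular sharp twins stay sharp, so no two blurred twins are adjacent. ∎

We now assemble twins and boxes into wires. Away from the boundary, the links of each colour form a square lattice, and the sites are the points where the two lattices cross. In suitable coordinates, the white lattice has vertex set $\mathbb{Z}^2$ and the black lattice has vertex set $(\mathbb{Z}+\frac12)^2$.

Fix $0<\alpha\le\frac12$. A *wire* is a path or cycle in one of the two lattices. Its sites are twins of strength 1 along the wire, with three kinds of exception.

- A *toll* is a twin of strength $1-\alpha$ along the wire. Passing through it has charge $\alpha$.
- Each wire contains one *adjuster*, which is a box. By choosing its orientation, we can prescribe the parity of the wire.
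- Where a black wire crosses a white wire there is a *coupler*, defined next.

At a coupler, one of the two wires is called *major* and the other *minor*. Both run straight near the crossing site $y$. Let $y,y',y''$ be consecutive sites of the minor wire. The links of the major colour at $y$ and $y''$ are the short sides of a $1\times2$ rectangle $R$ of six links. The coupler consists of the six sites on $R$:

- $y$ is a twin of strength $\alpha$ along $R$;
- $y''$ is a box whose link on $R$ is even;
- one of the two sites next to $y''$ on $R$ is a toll along $R$;
- the other three sites are twins of strength 1 along $R$.

The toll is not adjacent to $y$ in $\Gamma$. The major wire can pass the coupler either by the link at $y$ or by the *detour* formed by the other five links of $R$.

We shall keep all tolls, adjusters and couplers well apart on straight stretches. Then the second link of a toll or adjuster ends in a region with no other usable link, and it belongs to no admissible set. Consequently an admissible set uses each wire either throughout or not at all, apart from detours. By Lemma 5, the possibilities at a coupler are the following.

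| Case | Major wire | Minor wire | Links of $R$ used | Charge | Parity |
|---|---|---|---|---|---|
| 1 | unused | unused | none | $0$ | even |
| 2 | used | unused | detour | $\alpha$ | even |
| 3 | used | used | link at $y$ | $\alpha$ | even |
| 4 | unused | used | all six | $2\alpha$ | even |
| 5 | used | unused | link at $y$ | $1-\alpha$ | odd |
| 6 | unused | unused | all six | $1$ | odd |

Only Case 4 uses both links of the box $y''$. We can now prove the last result.

THEOREM 4. *It is $\mathcal{NP}$-hard, under Turing reductions, to compute the comb bound of a Euclidean instance to within an additive error of 1, the coordinates being integers written in binary. The same is true of the DP bound, and of the bound given by any well described family of polytopes $P$ with $DP(n)\subseteq P\subseteq CP(n)$.*

PROOF. Let $J$ be a planar graph of maximum degree at most 3, with $k\ge3$ vertices and $m\ge1$ edges, and let $s\le k$. Deciding whether $J$ has a stable set of size $s$ is $\mathcal{NP}$-complete (Garey and Johnson 1977).

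*The wires.* Draw $J$ in the plane with straight edges and with distinct abscissae for its vertices. Draw a simple closed polygonal curve that visits the vertices from left to right and returns below the drawing. After a small perturbation, it crosses each edge transversally and $\mathcal{O}(k)$ times. Replace each vertex $v$ by a small circle. The curve meets this circle in two points, which divide it into two *arcs* $v^1$ and $v^0$. The $k$ pieces of the curve between circles are the *connectors*. The arcs and connectors are the white wires.

Orient the edges of $J$ arbitrarily. Since degrees are at most 3, the edges leaving $v$ are consecutive around $v$. We can therefore slide the ends of the edges around the circle, without letting them cross each other, until those leaving $v$ end on $v^1$ and those entering $v$ end on $v^0$. This adds a bounded number of crossings with connectors at each vertex. Now thicken each edge $(u,v)$ into a thin closed loop that reaches slightly into both circles. It crosses $u^1$ twice and $v^0$ twice, and it crosses each connector an even number of times. These loops are the black wires.

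Together the wires form a plane graph of polynomial size and maximum degree 4. An orthogonal grid drawing of it with the same embedding can be found in polynomial time (Tamassia 1987). Magnify this drawing by a factor of 100 and shift the black wires by $(\frac12,\frac12)$. The wires now lie on the two lattices, with the same crossings as before. Take $N$ large enough to contain them, and make all unused sites plain.

Where a loop crosses an arc, let the loop be major. Where a loop crosses a connector, let the connector be major. Put four tolls on $v^0$, and put $4\deg^-(v)$ tolls on $v^1$, where $\deg^-(v)$ is the number of edges entering $v$. Define the parity of a wire as the total parity of its sites outside couplers. Orient the adjusters so that one connector is odd and all other wires are even. This gives a grid solution $x^*$, whose layout does not depend on $\alpha$.

*The admissible sets.* Let $L$ be admissible with charge less than 1. Case 6 cannot occur. Nor can Case 5: the major wire concerned is also major at a second coupler, where the charge is at least $\alpha$. So every coupler contributes even parity.

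The white wires used by $L$ form either a union of circles, or all the connectors together with exactly one arc of each circle. The parity of $L$ is odd exactly in the second case. In that case, put $a_v=1$ if $v^1$ is used and $a_v=0$ otherwise. Conversely, any such vector $a$ and any set of loops give an odd admissible set using Cases 1–4 only. Its charge has three parts.

- Each of the $m_0$ couplers on connectors has charge $\alpha$, whether or not its loop is used.
- The tolls at $v$ have total charge $4\alpha(\deg^-(v)a_v+1-a_v)$.
- The four couplers where the loop of $(u,v)$ crosses arcs have total charge $4\alpha$ if the loop is used, and $4\alpha(a_u+1-a_v)$ if it is not.

It is therefore optimal to use the loop of $(u,v)$ unless $a_u=0$ and $a_v=1$. The third part is then $4\alpha(1-a_v+a_ua_v)$, and Case 4 does not occur. The total charge is

$$\alpha\Big(m_0+4\Big(m+k-\sum_va_v+\sum_{(u,v)}a_ua_v\Big)\Big).\tag{8}$$

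The maximum of $\sum a_v-\sum a_ua_v$ is the largest size of a stable set in $J$. In particular, (8) is at least $4\alpha m$. Taking $\alpha=\frac12$ and applying Lemma 6, we see that $\Psi\neq\emptyset$.

From now on, let

$$\alpha=1/(m_0+4(m+k-s)+1).$$

Then (8) can be made less than 1 exactly when $J$ has a stable set of size $s$.

*A membership question.* We claim that $\pi(x^*)\in\pi(\Psi)$ if and only if $J$ has no stable set of size $s$. If it has none, then $x^*\in\mathrm{DP}(n)$ by Lemma 6, and so $x^*\in\Psi$.

Suppose that $J$ has such a set. We have found an odd admissible set $L$ for $x^*$, of charge less than 1, which avoids Case 4 and so contains at most one link of each box. Suppose that some $x\in\Psi$ has $\pi(x)=\pi(x^*)$, and apply Lemma 8. At each coupler, the rectangle $R$ on its own is an odd admissible set for $x$, with charge

$$1-\tfrac5{26}(\lambda_y+\lambda_{\text{toll}}).$$

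Since $x$ satisfies all comb inequalities, Lemma 6 forces $\lambda_y=0$. So $x$ agrees with $x^*$ at every crossing site $y$ and at every sharp twin. At a toll, the charge for $x$ is at most $\alpha$, because $\lambda\ge0$. Hence $L$ is admissible for $x$ and still has charge less than 1. By Lemma 6, $x$ violates a comb inequality. This contradiction proves the claim.

*Answering it with Euclidean instances.* Suppose that we can compute the bound to within 1 for integer coordinates. By scaling, we can compute it to any polynomial number of digits for rational coordinates. For a rational linear function $f$ on $\pi(\Psi)$, the minimum of $f$ is a rational number of polynomial encoding length. So (7), with $\varepsilon$ of polynomial encoding length, determines this minimum exactly after rounding by continued fractions.

A minimizer can be found as well. Perturb $f$ lexicographically so that the minimizer is unique. Each of its coordinates is then the rate at which the minimum changes when the corresponding coefficient is changed slightly.

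We can thus optimize over the nonempty polytope $\pi(\Psi)$, whose vertices have polynomial encoding length. For such polytopes, separation, and hence membership, reduces to optimization in polynomial time (Grötschel et al. 1988, Theorem 6.4.9). By the claim, this decides whether $J$ has a stable set of size $s$. ∎

**5. Discussion.** For the subtour relaxation, planar support is exactly what Euclidean geometry imposes on an optimal face. For the comb and DP relaxations, it does not even exclude any fixed minor. The Corollary and Theorem 4 make the contrast concrete. Given the optimal subtour face, one can tell in polynomial time *whether* the DP inequalities raise the bound of a Euclidean instance, but it is $\mathcal{NP}$-hard to compute the bound that they give.

Theorem 4 strengthens the result of Finet and Drouin-Touchette (2026) on optimizing over CP($n$) in two ways: the costs are distances in the plane, and the conclusion extends to DP($n$). Our box is a shorter form of the ladder in their reduction, and they too pass from optimization to membership. However, a nonplanar point of SEP($n$) cannot simply be selected by Euclidean costs, in view of Theorem 1. In our construction it is the comb inequalities of the rectangles $R$ that force the crossings.

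The proof of Theorem 1 works for any strictly convex norm. It does not cover distances rounded to integers, since rounding can destroy the strict gain of a 2-exchange. We close with some questions.

- Is the Euclidean DP bound still hard to compute when the coordinates are polynomially bounded? Our proof needs exponentially large coordinates, and it says nothing about approximation within a factor $1+\varepsilon$ for fixed $\varepsilon$.
- Suppose that only the 2-matching inequalities are added to SEP($n$). Must a unique optimum of a Euclidean instance be planar? The combs in Theorem 3 may have teeth of size four.
- Both SEP($n$) and the travelling salesman polytope itself have planar optimal vertices for all Euclidean instances. Is there a natural relaxation strictly between them with the same property?
- How large must the integer coordinates be to make a given planar vertex of SEP($n$) the unique optimum?
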